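# Bounding the Regret of Noisy Simulated Annealing by Counting Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Shah (2020) bounds the regret of simulated annealing, run with one noisy sample per round, in terms of the Gibbs weights of the suboptimal arms. As printed, the bound omits the cost of forced exploration and is false for some admissible parameters. We give a short proof of a corrected bound, with explicit constants and with the Gibbs decay exponent doubled. It yields the printed rate for every choice of parameters at which that rate holds on all instances. Examples with two or three arms refute the rate for every other admissible choice. The proof stays in discrete time and needs no mixing or spectral gap estimate. It rests on the fact that the entries of a walk into a set alternate with its exits.

## 1 Introduction

Let $\mathcal A$ be a finite set of arms. We wish to solve

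$$\min_{a\in\mathcal A}\mu_a ,$$

where the mean loss $\mu_a$ is seen only through noisy samples. The arms are the vertices of a graph. In round $t$ the learner samples its current arm $a_t$, and then stays or moves to a neighbour. If $a^*$ is the best arm and $\Delta_a=\mu_a-\mu_{a^*}$, the regret is

$$R_n=\mathbb E\sum_{t=1}^n\Delta_{a_t}.$$

Shah [1] runs simulated annealing (SA) on the empirical means at temperature $\gamma/\log(t+1)$, and forces a move with probability $t^{-\epsilon}$. Put

$$h=\Delta_{\min}/\gamma,\qquad \kappa=\gamma^*/\gamma,$$

where $\Delta_{\min}$ is the smallest positive gap and $\gamma^*$ is the critical depth. The main theorem [1, Theorem 7] asserts that

$$R_n\le C_0+C_1(n+1)^{1-h/2}\tag{1}$$

for specified constants $C_0,C_1$. Its hypotheses are $0<\epsilon<4/(d+4)$, where $d$ measures the diameter, $\kappa<\epsilon/4$, and polynomial growth of the number of samples of every arm.

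Under that growth hypothesis we prove, for all $\gamma>0$ and $0<\epsilon<1$,

$$R_n=O\Big(\sum_{t=1}^n t^{-h}+n^{1-\epsilon+\kappa}\Big).\tag{2}$$

This gives the rate in (1) whenever $h/2\le\epsilon-\kappa$. When $h/2>\epsilon-\kappa$, we show that (1) is false in general.

### 1.1 Related Literature and Contributions

SA is due to Kirkpatrick, Gelatt and Vecchi [2], and Hajek [3] identified the critical depth. Holley and Stroock [4] proved convergence through a spectral gap estimate and a differential inequality. He et al. [5] have recently developed a transport approach to annealing with exact transition kernels.

For noisy losses, [6], [7] and [8] use estimates of increasing accuracy, while [9] and [10] prove convergence for variants that reuse past observations. Both [8] and [1] follow the route of [4]: they pass to continuous time, compare the noisy generator with the exact one, and invoke the spectral gap estimate.

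The closest precedent for our method is Connors and Kumar [11], who balance orders of recurrence across the cuts of the graph. The idea of analysing SA through cuts is theirs. Hannig, Chong and Kulkarni [12] give an elementary sample-path analysis of asymptotic visit frequencies. Intervals of nearly constant temperature appear in Tsitsiklis [13]. The stability of stationary laws under small relative errors in the transition probabilities is classical [14], and sweeping through level sets is familiar from proofs of Cheeger's inequality.

*Contributions.*

(i) Section 3 contains the whole proof of (2). In place of a system of order balance equations, we use one finite-time inequality for nested cuts (Lemma 2). It tolerates transition probabilities that depend on the past, as well as rounds in which the walk behaves arbitrarily. The only outside result needed is the maximal inequality for nonnegative supermartingales.

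(ii) The same proof removes the growth hypothesis when $\epsilon<1/2$.

(iii) Section 4 shows that the second term of (2) cannot be improved in general.

(iv) Section 5 recovers the noiseless regret rate of [1], and Appendix A proves convergence in probability.

We do not treat the separate algorithm for unconstrained bandits in [1, Section 5].

## 2 Problem Formulation and the Algorithm

An instance consists of the following.

- There are $k\ge2$ arms, forming a connected graph without loops. The neighbours of $x$ form the set $\mathcal N(x)$. The best arm $a^*$ is unique.
- The weights $g(x,y)=g(y,x)$ are positive on edges and zero elsewhere. We scale them so that each edge has weight at least $1$, and put $g(x)=\sum_y g(x,y)$ and $g_{\max}=\max_x g(x)$.
- Each arm $a$ has an i.i.d. sequence of samples $X$ with $\mathbb E e^{\lambda(X-\mu_a)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The two-sided sub-Gaussian tail bounds used in [1] imply this after $\sigma$ is multiplied by an absolute constant.

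Let $L$ be the largest value of $|\mu_x-\mu_y|$ over edges. The *critical depth* $\gamma^*$ is the least number such that every arm $a$ is joined to $a^*$ by a path on which $\mu\le\mu_a+\gamma^*$.

Let $T_a(t)$ be the number of samples of $a$ available in round $t$, and let $\hat\mu_a(t)$ be their mean, or $-\infty$ if there are none. Put $\beta_t=\gamma^{-1}\log(t+1)$, and let $\epsilon_t\in[0,1]$ be nonincreasing.

> **Algorithm 1** ([1]). Start at any arm $a_1$. In round $t=1,2,\dots$:
>
> (a) Sample $a_t$ and update its empirical mean.
>
> (b) Propose $y$ with probability $g(a_t,y)/g(a_t)$.
>
> (c) With probability $\epsilon_t$ the round is *forced*, and $y$ is accepted. Otherwise accept $y$ with probability $\exp\big(-\beta_t(\hat\mu_y(t)-\hat\mu_{a_t}(t))^+\big)$.
>
> (d) Set $a_{t+1}=y$ if $y$ is accepted, and $a_{t+1}=a_t$ if not.

Let $\mathcal F_t$ be the history through step (a) of round $t$. Extra samples, such as the preliminary budget of [1, Remark 4], are permitted but not required. They count towards $T_a(t)$ and not towards $R_n$.

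The growth hypothesis is written $T_a(t)=\mathcal O(t^\epsilon)$ in [1]. It is used there as a lower bound, and it must be one, since $\sum_aT_a(t)\ge t$. We need only a weaker form.

**Assumption (S).** There are $\alpha>0$ and a random time $t_0$ of finite mean such that $T_a(t)\ge t^\alpha$ for all $a$ and all $t\ge t_0$.

## 3 Noisy Simulated Annealing

### 3.1 Noise Perturbation Bounds

Call round $t$ *accurate* if

$$\beta_t\,|\hat\mu_b(t)-\mu_b|\le \frac1{8k}\qquad\text{for all } b\in\{a_t\}\cup\mathcal N(a_t).$$

This event belongs to $\mathcal F_t$. A round is *regular* if it is accurate and not forced.

Fix $n$ and put

$$m=1+\big\lfloor128k^2\sigma^2\beta_n^2\log(2kn)\big\rfloor=O(\log^3n).$$

An arm is *new* while it has fewer than $m$ samples. Round $t$ is *undersampled* if $a_t$ or one of its neighbours is new. Let $B_n$ be the expected number of undersampled rounds $t\le n$.

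**Lemma 1.**

*(i) With probability at least $1-1/n$, every round $t\le n$ that is not undersampled is accurate.*

*(ii) Under (S), $B_n\le\mathbb Et_0+m^{1/\alpha}$. With or without (S), $B_n\le km(1+g_{\max}/\epsilon_n)$ if $\epsilon_n>0$.*

*Proof.* (i) The case $\sigma=0$ is trivial. Otherwise put $z=1/(8k\beta_n)$, and let $Z_s$ be the sum of the first $s$ centred samples of an arm. Then

$$M_s=\exp\big((zZ_s-sz^2/2)/\sigma^2\big)$$

is a nonnegative supermartingale with $M_0=1$. Ville's maximal inequality states that such a process satisfies $\mathbb P(\sup_sM_s\ge u)\le1/u$ for $u>0$. If $Z_s\ge sz$ for some $s\ge m$, then $M_s\ge e^{mz^2/(2\sigma^2)}\ge2kn$. A union bound over the $k$ arms and the two signs proves (i).

(ii) Under (S), an undersampled round has $t<t_0$ or $t^\alpha<m$. This gives the first bound.

Every visit adds a sample. Hence at most $km$ rounds are spent at new arms, and at most $km$ moves lead to new arms. Whenever a neighbour is new, such a move has conditional probability at least $\epsilon_n/g_{\max}$. The expected number of rounds with a new neighbour is therefore at most $km\,g_{\max}/\epsilon_n$. ∎

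### 3.2 Balance Across Cuts

**Lemma 2.** *Let $f:\mathcal A\to[0,\infty)$, $c:\mathcal A^2\to[0,\infty)$, $\rho\ge1$ and $D\ge0$. Suppose that*

$$\sum_{x\in S,\;y\notin S}c(x,y)\big(f(x)-\rho f(y)\big)\le D\qquad\text{whenever }a^*\notin S.\tag{3}$$

*If $c\ge c_0>0$ along some path from $a$ to $a^*$, then*

$$f(a)\le\rho^{k-1}\big(f(a^*)+(k-1)D/c_0\big).$$

*Proof.* We may assume $f(a)>f(a^*)$. List the values of $f$ in $[f(a^*),f(a)]$ as $v_0<\dots<v_r$, so that $r\le k-1$. It suffices to show that $v_i\le\rho v_{i-1}+D/c_0$ for $1\le i\le r$.

This is clear if $v_i\le\rho v_{i-1}$. Otherwise take $S=\{f\ge v_i\}$, which contains $a$ but not $a^*$. Each term of (3) is at least $c(x,y)(v_i-\rho v_{i-1})\ge0$. Some edge of the path leaves $S$, so $c_0(v_i-\rho v_{i-1})\le D$. ∎

We apply this to visit counts divided by Gibbs weights. The regret bound needs only the case $J=I$ of the next lemma. Random intervals are used in Appendix A.

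**Lemma 3.** *Let $I$ be an interval of rounds on which $L\beta_t$ varies by at most $1/(4k)$, and put $\beta=\max_{t\in I}\beta_t$. Let $J\subseteq I$ be a possibly random interval with $\{t\in J\}\in\mathcal F_t$ for all $t$. Let $V(x)$ be the expected number of $t\in J$ with $a_t=x$, and put*

$$D=\mathbb P(J\ne\emptyset,\ a_{\min J}\ne a^*)+\mathbb E\,\#\{\text{irregular rounds in }J\}.$$

*Then, for every arm $a$,*

$$V(a)\le e\,g(a)\Big(\frac{V(a^*)}{g(a^*)}\,e^{-\beta\Delta_a}+k\,e^{\beta\gamma^*}D\Big).$$

*Proof.* Let $U(x)$ be the expected number of regular rounds $t\in J$ with $a_t=x$. Put $\theta=1/(2k)$ and

$$w(x)=g(x)e^{-\beta\Delta_x},\qquad c(x,y)=g(x,y)e^{-\beta\max(\Delta_x,\Delta_y)},\qquad f=U/w.$$

In an accurate round $t\in I$ at $x$, every neighbour $y$ satisfies

$$\big|\beta_t(\hat\mu_y(t)-\hat\mu_x(t))^+-\beta(\mu_y-\mu_x)^+\big|\le\frac2{8k}+\frac1{4k}=\theta.$$

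Given $\mathcal F_t$ and that the round is regular, the probability of moving to $y$ is thus within a factor $e^{\theta}$ of

$$\frac{g(x,y)}{g(x)}e^{-\beta(\mu_y-\mu_x)^+}=\frac{c(x,y)}{w(x)}.$$

Summing over $t$, the expected number of regular moves $x\to y$ in $J$ lies between $e^{-\theta}c(x,y)f(x)$ and $e^{\theta}c(x,y)f(x)$.

Let $a^*\notin S$. Exits from $S$ and entries into $S$ alternate. So during $J$ the exits outnumber the entries by at most one, and only if $J$ begins in $S$. Discarding an irregular round changes the difference by at most one. Taking expectations and using the symmetry of $c$, we obtain

$$\sum_{x\in S,\;y\notin S}c(x,y)\big(e^{-\theta}f(x)-e^{\theta}f(y)\big)\le D.$$

This is (3) with $\rho=e^{1/k}$ and with $e^\theta D$ in place of $D$. By the definition of $\gamma^*$, we may take $c_0=e^{-\beta(\Delta_a+\gamma^*)}$. Since $\rho^{k-1}e^\theta\le e$, Lemma 2 gives

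$$f(a)\le e\big(f(a^*)+(k-1)e^{\beta(\Delta_a+\gamma^*)}D\big).$$

Multiply by $w(a)$, and use $U(a^*)\le V(a^*)$, $V(a)\le U(a)+D$ and $g(a)\ge1$. ∎

### 3.3 Regret Bound

**Theorem 4.** *For every $\gamma>0$ and $n\ge1$, Algorithm 1 satisfies*

$$R_n\le e\sum_{a\ne a^*}\Delta_a\,g(a)\left[\frac1{g(a^*)}\sum_{t=1}^n(t+1)^{-\Delta_a/\gamma}+k(n+1)^{\kappa}\Big(2+4kL\beta_n+\sum_{t=1}^n\epsilon_t+B_n\Big)\right].\tag{4}$$

*In particular, let $\epsilon_t=t^{-\epsilon}$ with $0<\epsilon<1$, and assume either (S) or $\epsilon<1/2$. Then (2) holds.*

*Proof.* Split $\{1,\dots,n\}$ according to the value of $\lfloor4kL\beta_t\rfloor$. This gives at most $1+4kL\beta_n$ intervals. Apply Lemma 3 to each interval $I$, with $J=I$, and note that

$$V(a^*)e^{-\beta\Delta_a}\le\sum_{t\in I}(t+1)^{-\Delta_a/\gamma},\qquad e^{\beta\gamma^*}\le(n+1)^\kappa.$$

In expectation, $\sum_{t\le n}\epsilon_t$ rounds are forced and, by Lemma 1(i), at most $B_n+1$ are inaccurate. So the numbers $D$ add up to at most $2+4kL\beta_n+\sum_{t\le n}\epsilon_t+B_n$. Multiplying by $\Delta_a$ and summing over intervals and arms gives (4).

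By Lemma 1(ii), $B_n$ is at most polylogarithmic under (S), and is $O(n^\epsilon\log^3n)$ in any case. Under either assumption $B_n=O(n^{1-\epsilon})$, and (2) follows. ∎

**Corollary 5.** *Assume the conditions of the second part of Theorem 4. If $h/2\le\epsilon-\kappa$, then $R_n=O(n^{1-h/2})$. If $h/2<\epsilon-\kappa$, then (1) holds for every $C_1>0$, including the value in [1], with a suitable $C_0$ independent of $n$.*

*Proof.* Since $0<h/2<1$, the sum in (2) is $o(n^{1-h/2})$. The other term is $O(n^{1-h/2})$, and it is $o(n^{1-h/2})$ when the inequality is strict. ∎

**Remark 6.** Let $d$ be the diameter. If $\epsilon_t=t^{-\epsilon}$ and $\epsilon d<1$, then (S) holds for every $0<\alpha<1-\epsilon d$ without extra samples. Indeed, whatever the past, a block of $d+1$ rounds up to time $t$ visits a given arm with probability at least $(\epsilon_t/g_{\max})^d$. So $T_a(t)$ stochastically dominates a binomial variable with mean of order $t^{1-\epsilon d}$. By Chernoff's bound, $\mathbb P(T_a(t)<t^\alpha)$ decays faster than any power of $t$, which gives (S). This covers the alternative schedule $t^{-(1-\epsilon')/d}$, $0<\epsilon'<1$, that also appears in [1, Section 4.3].

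## 4 Failure of the Uncorrected Bound

The proof of [1, Lemma 6] uses detailed balance between the noisy dynamics and the Gibbs measure. Forced moves break this balance, and their cost cannot be omitted.

**Proposition 7.** *Let $\epsilon_t=t^{-\epsilon}$ with $0<\epsilon<1$.*

*(i) On every instance, $R_n=\Omega(n^{1-\epsilon})$.*

*(ii) For any values of $\gamma,\Delta_{\min}>0$ and $\gamma^*\ge0$ with $\kappa\le\epsilon$, there is an instance on a path of three arms with $R_n=\Omega(n^{1-\epsilon+\kappa})$. This holds even if $T_a(t)\ge t^\epsilon$ for all $a$ and $t$.*

*Proof.* (i) If round $t$ is forced, then $a_t$ or $a_{t+1}$ is suboptimal. Hence $R_n\ge\frac12\Delta_{\min}\sum_{t<n}\epsilon_t$.

(ii) Take the path $a^*,u,v$ with unit weights and means $0,\ \Delta_{\min}+\gamma^*,\ \Delta_{\min}$. Its smallest gap and critical depth are as prescribed. Let observations be exact, and sample each arm once at the start. Further samples do not affect the walk, so any lower bound on $T_a(t)$ can be supplied.

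Let $V$ count expected visits in the rounds $n\le t<2n$. In these rounds the walk leaves $a^*$ with probability at least $(2n)^{-\epsilon}$, and leaves $v$ with probability at most $2n^{-\kappa}$. From $u$ it moves to each neighbour with probability $1/2$. Crossings of an edge alternate in direction, so

$$(2n)^{-\epsilon}V(a^*)\le1+\tfrac12V(u)\le2+2n^{-\kappa}V(v).$$

If $V(a^*)\le n/2$, then $R_{2n}\ge\Delta_{\min}n/2$. Otherwise $V(v)\ge n^\kappa(n^{1-\epsilon}/8-1)$. Since $R_n$ is nondecreasing, the claim follows. ∎

For example, take two arms with means $0$ and $1$, with $\gamma=1$ and $\epsilon=1/4$. These parameters are admissible in [1], and (1) would give $O(n^{1/2})$. The regret is $\Omega(n^{3/4})$.

More generally, consider any admissible $(\epsilon,\gamma,\gamma^*,\Delta_{\min})$ with $h/2>\epsilon-\kappa$. If $\gamma^*=0$, part (i) refutes (1). If $\gamma^*>0$, the graph is not complete, so the same parameters are admissible for the three-arm path, and part (ii) refutes (1). The range $h/2\le\epsilon-\kappa$ in Corollary 5 is therefore exact.

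The printed constants cannot both be kept even inside this range. Multiplying all losses, $\sigma$ and $\gamma$ by a common factor multiplies $R_n$ by that factor, but leaves the printed $C_0$ and $C_1$ unchanged.

## 5 Noiseless Case

Classical SA is Algorithm 1 with $\sigma=0$, $\epsilon_t=0$ and one initial sample of each arm. Let $\tau$ be such that some arm can be reached from every arm in $\tau$ steps. The next result contains the rate of [1, Theorem 2].

**Corollary 8.** *For every $\gamma>0$, classical SA satisfies*

$$R_n\le e\sum_{a\ne a^*}\Delta_a\frac{g(a)}{g(a^*)}\sum_{t=1}^n(t+1)^{-\Delta_a/\gamma}+O(n^\kappa\log n).$$

*If $\gamma>\tau L$, then $R_n=O(n^{1-h})$.*

*Proof.* Here $m=1$ and $B_n=0$, so the first claim follows from (4).

Each $a\ne a^*$ is joined to $a^*$ by a path of length at most $2\tau$. Every arm on this path is within $\tau$ steps of $a^*$ or within $\tau-1$ steps of $a$. Since $\Delta_{\min}\le\min(\Delta_a,L)$, its mean is at most $\mu_a+\tau L-\Delta_{\min}$. Thus $\gamma^*+\Delta_{\min}\le\tau L$. If $\gamma>\tau L$, this gives $\kappa<1-h$, and the second claim follows. ∎

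## Appendix A. Convergence in Probability

Lemma 3 also controls the last iterate. For $h/2<\epsilon-\kappa$, the following bound improves on the rate $n^{-h/2}$ stated in [1, Lemma 6].

**Proposition 9.** *Assume (S), and let $\epsilon_t=t^{-\epsilon}$ with $\kappa<\epsilon<1$. Then*

$$\mathbb P(a_n\ne a^*)=O\big((n^{-h}+n^{\kappa-\epsilon})\log n\big).$$

*Proof.* Let $n$ be large, and put $s_0=\lceil e^{-\gamma/(4kL)}n\rceil$ and $I=[s_0,n]$. Then $I$ satisfies the condition of Lemma 3, $s_0^\alpha\ge m$, and both $s_0$ and $n-s_0$ are of order $n$. By Lemma 1(i), all rounds of $I$ are accurate except with probability at most $1/n+\mathbb P(t_0>s_0)=O(1/n)$.

For $s\in I$, let $J_s$ be empty if $s>s_0$ and $a_s\ne a^*$. Otherwise let $J_s$ consist of those $t\in[s,n]$ for which the rounds $s,\dots,t$ are accurate and $a_{s+1},\dots,a_t\ne a^*$. Let $\ell_s$ be the expected number of rounds of $J_s$ spent away from $a^*$.

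Apply Lemma 3 to $J_s$. We have $V(a^*)\le1$ and $D\le\mathbf 1_{\{s=s_0\}}+\epsilon_{s_0}(1+\ell_s)$. Summing over $a\ne a^*$ gives

$$\ell_s\le C\big(n^{-h}+n^\kappa\mathbf 1_{\{s=s_0\}}+n^{\kappa-\epsilon}(1+\ell_s)\big),$$

with $C$ independent of $s$ and $n$. Since $Cn^{\kappa-\epsilon}\le1/2$ for large $n$,

$$\ell_s\le2C\big(n^{-h}+n^{\kappa-\epsilon}+n^\kappa\mathbf 1_{\{s=s_0\}}\big).$$

Suppose that all rounds of $I$ are accurate and $a_n\ne a^*$. Let $s$ be the last visit to $a^*$ in $I$, or $s_0$ if there is none. Then $J_s$ contains at least $n-s$ rounds away from $a^*$. A union bound and Markov's inequality give

$$\mathbb P(a_n\ne a^*)\le O(1/n)+\sum_{s=s_0}^{n-1}\frac{\ell_s}{n-s}=O\big((n^{-h}+n^{\kappa-\epsilon})\log n+n^{\kappa-1}\big).$$

The last term is absorbed because $\epsilon<1$. ∎

## References

[1] S. M. Shah, "Making simulated annealing sample efficient for discrete stochastic optimization," arXiv:2009.06188, 2020.

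[2] S. Kirkpatrick, C. D. Gelatt and M. P. Vecchi, "Optimization by simulated annealing," *Science*, vol. 220, pp. 671–680, 1983.

[3] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, pp. 311–329, 1988.

[4] R. Holley and D. Stroock, "Simulated annealing via Sobolev inequalities," *Comm. Math. Phys.*, vol. 115, pp. 553–569, 1988.

[5] Y. He, T. Jiang, Z. Lei, S. Wang and C. Zhang, "Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework," arXiv:2605.05877, 2026.

[6] S. B. Gelfand and S. K. Mitter, "Simulated annealing with noisy or imprecise energy measurements," *J. Optim. Theory Appl.*, vol. 62, pp. 49–62, 1989.

[7] W. J. Gutjahr and G. C. Pflug, "Simulated annealing for noisy cost functions," *J. Global Optim.*, vol. 8, pp. 1–13, 1996.

[8] C. Bouttier and I. Gavra, "Convergence rate of a simulated annealing algorithm with noisy observations," *J. Mach. Learn. Res.*, vol. 20, no. 4, pp. 1–45, 2019.

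[9] B. L. Fox and G. W. Heine, "Probabilistic search with overrides," *Ann. Appl. Probab.*, vol. 5, pp. 1087–1094, 1995.

[10] A. A. Prudius and S. Andradóttir, "Two simulated annealing algorithms for noisy objective functions," in *Proc. Winter Simulation Conference*, 2005.

[11] D. P. Connors and P. R. Kumar, "Simulated annealing type Markov chains and their order balance equations," *SIAM J. Control Optim.*, vol. 27, pp. 1440–1461, 1989.

[12] J. Hannig, E. K. P. Chong and S. R. Kulkarni, "Relative frequencies of generalized simulated annealing," *Math. Oper. Res.*, vol. 31, pp. 199–216, 2006.

[13] J. N. Tsitsiklis, "Markov chains with rare transitions and simulated annealing," *Math. Oper. Res.*, vol. 14, pp. 70–90, 1989.

[14] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, vol. 65, pp. 109–120, 1993.
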